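\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LRU}{\ensuremath{\mathrm{LRU}}\xspace}
\newcommand{\FIFO}{\ensuremath{\mathrm{FIFO}}\xspace}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CEIL}[1]{\left\lceil#1\right\rceil}
\newcommand{\SEQ}[1]{\langle #1\rangle}

\begin{document}

\title{The Relative Interval of FIFO and LRU on Access Graphs:\\
A Threshold at Cycle Length $7k/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For cache size $k\geq2$, Boyar, Gupta, and Larsen proved that the relative
interval of \FIFO and \LRU is contained in $[-1+\frac1k,\frac{k-1}{2k-1}]$
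on every access graph, with equality on complete graphs. We sharpen this
theorem. On the cycle with $N=k+r$ vertices, the left endpoint is exactly
$-1+1/\lceil k/r-1/3\rceil$ for $k<N<7k/4$. It is zero for $N\geq2k$, and
we determine it within a factor of six in between. It follows that \FIFO
has the better performance on a cycle with $N>k$ vertices if and only if
$N<7k/4$. For $k\geq3$, we also improve the general bound on every graph
of girth greater than $k+1$, find the exact interval on stars, and
characterize the connected graphs on which the left endpoint is
$-1+\frac1k$ and those on which \LRU dominates \FIFO. Two earlier claims,
on cycles and on stars, are corrected.
\end{abstract}

\section{Introduction}
A paging algorithm serves a sequence of page requests using a cache with
room for $k$ pages. A request to a cached page is a hit. Any other request
is a fault, and the page must be loaded, which forces an eviction if the
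cache is full. The cost of the algorithm is its number of faults. \LRU
evicts the page whose latest request is oldest, and \FIFO evicts the page
that has been in the cache the longest.

Both algorithms have competitive ratio $k$~\cite{ST85}, and attempts to
tell them apart usually restrict the input to sequences with some locality
of reference. In the access graph model of Borodin, Irani, Raghavan, and
Schieber~\cite{BIRS95}, the input must be a walk in a given graph. Chrobak
and Noga~\cite{CN99} proved that there is no graph on which \FIFO has a
smaller competitive ratio than \LRU. Relative worst order analysis prefers
\LRU on paths and cycles~\cite{BGL12}.

Relative interval analysis, due to Dorrigiv, L\'opez-Ortiz, and
Munro~\cite{DLM09}, runs the two algorithms on the same sequence and
records the range of the difference between their fault rates.
Multiplicative comparisons on a common sequence, without access graphs,
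are studied in~\cite{RG08,KR25}. The work closest to ours is that of Boyar,
Gupta, and Larsen~\cite{BGL13}. They proved that the fault rate of \FIFO
minus that of \LRU asymptotically lies in
\[
 \left[-1+\frac1k,\ \beta\right],\qquad\text{where }
 \beta=\frac{k-1}{2k-1},
\]
on every access graph, and that this is the exact interval on complete
graphs. They also found the interval on paths. On stars and cycles, they
left the left endpoint open. The larger gap is for the cycle with $N=k+r$
vertices, $r<k$, where they place the endpoint between $-1+\frac1k$ and
$-1+\frac rk$. We know of no later improvement of these bounds.

Our main result is that, for $k<N<7k/4$, this endpoint equals
\[
 -1+\frac{1}{\CEIL{\frac kr-\frac13}}.
\]
Part of the formula is easy to explain. Each lap around the cycle costs
\FIFO at least $r$ faults, so a page can survive at most $\CEIL{k/r}-1$
laps in its cache. The difficulty is to decide whether a walk, starting
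with an empty cache, can bring \FIFO into a state where pages keep
surviving that long. Write $k=qr+s$ with $1\leq s\leq r$. We show that
$r$ such pages are needed for the pattern to sustain itself, whereas a walk
can create only $3s-1$ of them at a time by turning back. This is the source
of the term $\frac13$. Table~\ref{summary} lists this result along with
those for other graphs.

\begin{table}[ht]
\caption{Summary of Results}\label{summary}
\medskip
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|}
\hline
Access graph & Left endpoint & Right endpoint & Th.\\
\hline
$C_N$, $N=k+r<7k/4$ & $-1+1/\lceil k/r-1/3\rceil$ & $\beta$ & \ref{thm:cycle}\\
$C_N$, $7k/4\leq N=2k-s<2k$ &
 in $\left[-\frac{3s-1}{N},-\frac{s}{3k-1}\right]$ & $\beta$ & \ref{thm:cycle}\\
$C_N$, $N\geq2k$ & $0$ & $\beta$ & \ref{thm:cycle}\\
\hline
Star $S_N$, $k\geq3$ & $-\frac{k^2-2k-1}{2k(k-1)}$ &
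 $\frac{k^2-k-1}{2k(2k-3)}$ & \ref{thm:star}\\
\hline
Girth at least $k+r$, $r\geq1$ & $\geq-1+1/\max\{2,\CEIL{k/r}\}$ &
 $\leq\beta$ & \ref{thm:girth}\\
\hline
\end{tabular}
\end{table}

In the second row, the bounds differ by a factor less than six, and we do
not find the exact value. They still suffice to decide which algorithm is
better on every cycle: \FIFO below length $7k/4$, and \LRU from there on.
For $k\geq3$ and any connected graph with more than $k$ vertices, we also
settle both extreme cases (Theorem~\ref{thm:extreme}). The left endpoint is
$-1+\frac1k$ exactly when the graph has a cycle of length $k+1$, and \LRU
dominates \FIFO exactly on paths and on cycles of length at least $2k$.

Two statements in the arXiv version of~\cite{BGL13}, whose numbering we
use, need correction. First, Lemma~11 and Theorem~7 there assert that the
left endpoint on $C_{k+r}$ is at most $-1+\frac rk$. This fails when
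$k>2r$ and the fractional part of $k/r$ is in $(0,\frac13]$. For $k=7$ and
$N=10$, for instance, the endpoint is $-\frac12>-\frac47$. The sequence
used there need not have the claimed fault pattern when $r\nmid k$; for
$k=3$ and $N=5$, \FIFO eventually faults on all of its requests. Second,
the right endpoint for stars in Lemma~9 and Theorem~5 there is too large by
$\frac{1}{2k(2k-3)}$.

Our sequences consist of a prefix that prepares \FIFO's queue, followed by
a loop. Fornai and Iv\'anyi~\cite{FI10} used this plan to show that
Belady's anomaly is unbounded. They treat $r=2$, and their prefix is not
restricted by an access graph. The idea of unwinding a cycle onto a path is
used in~\cite{BGL12}.

\section{Preliminaries}
Throughout, $k\geq2$, caches are initially empty, and an access graph $G$
is a finite, simple, connected, undirected graph with $N>k$ vertices. A
sequence \emph{respects} $G$ if consecutive requests are equal or adjacent.
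We write $\A(I)$ for the number of faults of algorithm $\A$ on $I$.

\begin{definition}[\cite{DLM09,BGL13}]
With $I$ ranging over the sequences respecting $G$, let
\begin{align*}
 \Min^G&=\liminf_{n\to\infty}\ \min_{|I|=n}\frac{\FIFO(I)-\LRU(I)}{n},\\
 \Max^G&=\limsup_{n\to\infty}\ \max_{|I|=n}\frac{\FIFO(I)-\LRU(I)}{n}.
\end{align*}
The \emph{relative interval} is $\I^G=[\Min^G,\Max^G]$. \LRU has
\emph{better performance} if $\Max^G>|\Min^G|$, and \FIFO has if
$\Max^G<|\Min^G|$. \LRU \emph{dominates} \FIFO if $\Min^G=0<\Max^G$.
\end{definition}

The interval contains zero, and $\I^H\subseteq\I^G$ if $H$ is a subgraph of
$G$. We use the following known results.
\begin{itemize}
\item[(K1)] $\I^G\subseteq[-1+\frac1k,\beta]$ for every $G$
\cite[Lemma~4]{BGL13}. The proof associates a distinct \FIFO hit with each
request on which only \FIFO faults, so $2\,\FIFO(I)-\LRU(I)\leq|I|$ for
every $I$.
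\item[(K2)] Each of \FIFO and \LRU faults at most $k$ times as often as the
other, up to an additive constant depending on $k$~\cite{ST85}.
\item[(K3)] \LRU is optimal on every sequence respecting a
path~\cite{BIRS95,BGL13}.
\item[(K4)] Concatenate the blocks
$\SEQ{i+k,\ldots,i+2,i+1,i+2,\ldots,i+k}$ for $i=0,1,\ldots$, with pages
taken modulo $N$. In every block but the first, \LRU faults once and \FIFO
faults $k$ times \cite[Lemma~12]{BGL13}. This count needs only $N>k$, so
$\Max^{C_N}=\beta$ for every cycle $C_N$ with $N>k$.
\end{itemize}

The state \emph{at time $t$} is the state just after the $t$th request.
Unless \LRU is named, the words cached, hit, and fault refer to \FIFO. A
\emph{hole} is a page that is not cached, and the \emph{queue} lists the
cached pages from oldest to newest.

\begin{definition}
Each fault begins a \emph{stay} $X$ of the requested page in the cache. The
time of that fault is denoted $b(X)$. The stay is \emph{alive} at time
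$t\geq b(X)$ if there are at most $k-1$ faults in $(b(X),t]$.
\end{definition}

If $X$ is alive at time $t$, then so is every stay beginning in $(b(X),t]$.
Stays that are alive at the same time have distinct pages.

A sequence respecting $G$ lifts to a walk $w_1,w_2,\ldots$ in the universal
covering tree of $G$. We call the vertices of that tree \emph{positions};
each of them represents a page. A \emph{wrap} is a hit whose position
differs from the position of the previous request to the same page.

\begin{lemma}\label{lem:lift}
Let $G$ have girth at least $k+r$, where $r\geq1$, and let $I$ respect $G$
and have $W$ wraps.
\begin{enumerate}
\item \LRU faults on the same requests in $I$ as in its lift.
\item Some algorithm serves the lift with $\FIFO(I)+W$ faults.
\item There are at least $r$ faults between a wrap and the previous request
to its page. Hence, a stay contains at most $\CEIL{k/r}-1$ wraps.
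\end{enumerate}
\end{lemma}
\begin{proof}
The path between two positions of the same page projects to a closed
non-backtracking walk, which contains a cycle. The path therefore has
length at least $k+r$ and contains at least $k+r$ distinct pages. At most
$k$ of these are cached when the walk sets out along it, which proves
Part~3.

On the lift, \LRU's cache consists of the positions in a suffix of the
walk. With the next request, they form a subtree with at most $k+1$
vertices, which represent distinct pages. Part~1 follows by induction. For
Part~2, store for each page in \FIFO's cache the position of its latest
request.
\end{proof}

\section{Cycle Graphs}
For the cycle $C_N$, we write
\[
 r=N-k,\qquad q=\CEIL{k/r}-1,\qquad s=k-qr,
\]
so $1\leq s\leq r$ and $(q+1)r\geq k$. Positions are integers, increasing
to the right, and position $w$ represents page $w\bmod N$. There are always
at least $r$ holes, so for $t\leq t'$ and any integer $j\geq0$,
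\begin{equation}\label{eq:laps}
 |w_{t'}-w_t|\geq jN
 \quad\Longrightarrow\quad
 \text{there are at least $jr$ faults in }(t,t'].
\end{equation}

\begin{lemma}\label{lem:easy}
If $I$ respects $C_N$ and has $W$ wraps, then $\LRU(I)\leq\FIFO(I)+W$.
Consequently, $\Min^{C_N}\geq-1+\frac1{q+1}$.
\end{lemma}
\begin{proof}
The inequality follows from (K3) and Parts 1 and~2 of
Lemma~\ref{lem:lift}. Part~3 gives $\LRU(I)\leq(q+1)\FIFO(I)$, and
$\LRU(I)\leq|I|$.
\end{proof}

\subsection{Sequences Favoring FIFO}
We first show that a contiguous cache can be put in any order.

\begin{lemma}\label{lem:reorder}
Let $r\geq2$. For any $k$ consecutive pages of $C_N$ and any ordering of
them, some sequence respecting $C_N$ produces that ordering as the queue.
The sequence can be chosen to end at any of these pages.
\end{lemma}
\begin{proof}
Start by requesting $k$ consecutive pages. We maintain an interval $J$ of
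$k+1$ positions that contains the current position and represents all
cached pages. Exactly one position $h\in J$ is a hole. List $h$ followed by
the queue, as positions in $J$, and reduce them modulo $k+1$. This gives a
cyclic order of all residues modulo $k+1$.

Walking to $h$ rotates the list by one place. When $h$ is an endpoint of
$J$, we may replace it by the position just beyond the other endpoint,
which is a hole with the same residue. Thus, we can move $J$ anywhere and
obtain any rotation of the list, without changing the cyclic order.

Let $f,h,z$ be consecutive in the cyclic order. Move $J$ so that $z$ is an
endpoint and $h$ lies between $z$ and $f$; one of the two choices of
endpoint achieves this. Rotate until the list is $\SEQ{h,z,\ldots,f}$ and
the walk is at $f$. Now walk away from $h$, to the first position $z'$
outside $J$. Since $N\geq k+2$, this is a fault, and it evicts $z$. Replace
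$z$ by $z'$ in $J$. As $z'\equiv z\pmod{k+1}$, the effect on the cyclic
order is to interchange $h$ and $z$.

Such interchanges generate all cyclic orders. Finally, let $J$ consist of
the desired pages and one neighbor, and rotate until that neighbor is the
hole. Walking among the cached pages does not change the queue.
\end{proof}

\begin{lemma}\label{lem:construct}
If $m=\CEIL{\frac kr-\frac13}\geq2$, then $\Min^{C_N}\leq-1+\frac1m$.
\end{lemma}
\begin{proof}
Let $c=N-mr$, so $c>r/3$, and put
\[
 h=\min\{c,r\},\qquad a=\min\{c,r-h\},\qquad \ell=r-h-a.
\]
Then $0\leq\ell<h\leq c$. Divide the cycle, from left to right, into blocks
\[
 A_m,\ldots,A_1,\ Q,\ B_{m-1},\ldots,B_1,\ P,
\]
where $|A_j|=a$, $|B_j|=h$, $|P|=c$, and $Q$ consists of the $h+m\ell$ pages
\[
 o_1,\ d_{1,m},\ldots,d_{1,1},\ \ \ldots,\ \
 o_\ell,\ d_{\ell,m},\ldots,d_{\ell,1},\ \ o_{\ell+1},\ldots,o_h .
\]
Let $O=\SEQ{o_1,\ldots,o_h}$ and $D_j=\SEQ{d_{1,j},\ldots,d_{\ell,j}}$. For
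$j<m$, let $H_j$ list the $r$ pages of $A_j$, $D_j$, and $B_j$ from left to
right. Let $M=\SEQ{H_2,\ldots,H_{m-1}}$, which is empty if $m=2$.

Call a state \emph{good} if the current page is in $P$ and the queue is
$\SEQ{M,A_m,R,P}$, where
\begin{itemize}
\item $A_m$ is in any order,
\item $R$ is an ordering of $O\cup D_m$ whose $i$th page lies to the left
of $d_{i,m-1}$ for all $i\leq\ell$, and
\item $P$ is in any order if $c\leq r$, and in left-to-right order
otherwise.
\end{itemize}
The holes of a good state are the pages of $H_1$.

\emph{Continuing from a good state.}
Walk to the right end of $P$, which causes no faults, and then make $m$
laps to the right. In lap $j\leq m-2$, the holes are $H_j$, and the fault
on the $i$th page of $H_j$ evicts the $i$th page of $H_{j+1}$, which has
already been passed. In lap $m-1$, the faults on $A_{m-1}$ evict $A_m$,
those on $D_{m-1}$ evict the first $\ell$ pages of $R$, and those on
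$B_{m-1}$ evict the rest of $R$. Again, all evicted pages have been passed.
The queue is now $\SEQ{P,H_1,M}$.

We claim that the faults in lap $m$ are on exactly the $r+c$ pages of
$A_m$, $O\cup D_m$, and $P$. The first $c$ of these faults evict $P$. If
$c\leq r$, this happens before $P$ is reached. Otherwise, the $i$th page of
$P$ is evicted by fault number $i$ and requested as fault number $r+i$. The
remaining $r$ faults evict $H_1$, and we check that each of its pages is
passed first. The pages of $A_1$ are passed after $a\leq c$ faults. The
page $d_{i,1}$ is passed after $a+2i$ faults and evicted by fault number
$c+a+i>a+2i$. The pages of $B_1$ are evicted by the last $h\leq c$ faults,
which are in $P$. This proves the claim.

The state is now good again, with $R$ and $P$ in left-to-right order.
Hence, if the walk continues to the right, \FIFO faults $N$ times in every
$mN$ requests, while \LRU eventually faults on every request. It remains to
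reach a good state.

\emph{The case $c\geq r$.} Here $a=\ell=0$, and the holes $H_1=B_1$ are
consecutive, so Lemma~\ref{lem:reorder} applies if $r\geq2$. If $r=1$, the
good queue consists of $k$ consecutive pages in leftward order, and we
simply request them.

\emph{The case $r/2\leq c<r$.} Here $h=c$, $a=r-c$, and $\ell=0$. Let $B'$
be the leftmost $c-a$ pages of $B_1$. By Lemma~\ref{lem:reorder}, we can
reach the left end of $A_m$ with the queue $\SEQ{B',A_1,M,A_m,O}$. Walking
left through $P$ evicts $B'$ and $A_1$ and gives a good state.

\emph{The case $r/3<c<r/2$.} Here $h=a=c$ and $1\leq\ell<c$. Let $B'$ be
the leftmost $c-\ell$ pages of $B_1$, and let $\overline{D}_j$ be $D_j$
reversed. By Lemma~\ref{lem:reorder}, we can reach the left end of
$A_{m-1}$ with the queue
\[
 \SEQ{O,\ B',\ D_m,\ \overline{D}_1,\ A_1,\ M}.
\]
First, walk left through $A_m$, which evicts $O$. Second, walk right to
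$o_c$. The faults on $O$ evict $B'$ and $D_m$. There are no other faults,
since $d_{i,m}$ is evicted at $o_{c-\ell+i}$, which lies to its right.
Third, walk left until $P$ has been traversed. The fault on $d_{i,m}$
evicts $d_{i,1}$, which has already been passed, and the faults on $P$
evict $A_1$. The queue is now $\SEQ{M,A_m,O,\overline{D}_m,P}$, and the
state is good.
\end{proof}

When $m=1$, \FIFO can still gain a little each time the walk turns.

\begin{lemma}\label{lem:turn}
If $k/2<r<k$, so that $s=k-r$, then $\Min^{C_N}\leq-\frac{s}{3k-1}$.
\end{lemma}
\begin{proof}
Request the positions $k-1,\ldots,0$, and then take $3k-1$ steps to the
right. The first $k-1$ are hits for both algorithms, and \LRU faults on the
other $2k$. \FIFO faults on the $r$ pages $k,\ldots,N-1$, evicting
$k-1,\ldots,s$, and then has $s$ hits. It faults on all of the last $k$
requests: the first $r$ are to the pages just evicted, and for $0\leq i<s$,
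page $k+i$ is evicted by request number $s+i+1$ of these and needed by
request number $r+i+1$. Thus, \FIFO faults $r+k=2k-s$ times. Both
algorithms end in a mirror image of the state they had before these steps,
so we can turn and repeat.
\end{proof}

\subsection{Long Stays}
Lemmas~\ref{lem:easy} and~\ref{lem:construct} match when $q\geq1$ and
$3s>r$. For $3s\leq r$, we show that few stays can last for $q$ laps. In
this subsection and the next, $q\geq1$, and an arbitrary sequence $I$
respecting $C_N$ is fixed.

\begin{definition}
The \emph{origin} of a stay $X$ is $y(X)=w_{b(X)}$. The stay is
\emph{right-long} if the walk visits $y(X)+qN$ while $X$ is alive. In that
case, let $e(X)$ and $\sigma(X)$ be the first times, from $b(X)$ on, at
which the walk visits $y(X)+qN$ and $y(X)+(q-1)N$, respectively. Let $d(X)$
be the time of the last visit to $y(X)$ before $e(X)$.

A right-long stay $X$ is \emph{covered} by a stay $Z$ if $b(Z)<b(X)$,
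$y(Z)>y(X)$, and $Z$ is alive at time $\sigma(X)$.
\end{definition}

\emph{Left-long} stays are defined symmetrically, and the mirror images of
the following lemmas hold for them. A stay is \emph{long} if it is
right-long or left-long. By~\eqref{eq:laps}, it cannot be both.

\begin{lemma}\label{lem:budget}
Suppose a stay $X$ is alive at times $t<e$, where $w_t=x$ and $w_e=x+qN$.
Of the stays alive at time $e$, at most $s$ have both an origin less than
$x+N$ and a page that is cached at time $t$.
\end{lemma}
\begin{proof}
Let $t'$ be the time of the last visit to $x+N$ in $(t,e]$. At least $r$
stays begin in $(t,t']$ on pages that are holes at time $t$.
By~\eqref{eq:laps}, at least $(q-1)r$ stays begin in $(t',e]$, and their
origins exceed $x+N$. All of these are younger than $X$ and hence alive at
time $e$. This leaves room for at most $k-qr=s$ others.
\end{proof}

The next lemma is the central step. A covered stay is preceded by a
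leftward movement, and we compare the holes created during that movement
with the cache space taken up by its faults.

\begin{lemma}\label{lem:three}
Suppose a stay $X$ with origin $x$ is alive at a time $e$ with $w_e=x+qN$.
Then at most $3s-1$ covered right-long stays with origins in $[x,x+N)$ are
alive at time $e$.
\end{lemma}
\begin{proof}
Translate so that $x=0$, and let $t_0$ be the time of the last visit to $0$
before $e$. By Lemma~\ref{lem:budget}, at most $s$ of the stays in question
have a page that is cached at time $t_0$. Let $\mathcal R$ be the set of
the others. We may assume that it is nonempty, and we prove that
$|\mathcal R|\leq2s-1$.

The walk is positive during $(t_0,e]$, and every stay beginning in that
interval is alive at time $e$. Therefore, each stay in $\mathcal R$ begins
at the first visit to its origin after $t_0$. Let $V\in\mathcal R$ have the
largest origin $v$, so $0<v<N$, and write $\sigma=\sigma(V)$. All stays in
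$\mathcal R$ begin in $(t_0,b(V)]$, and the walk is in $[0,v)$ during
$[t_0,b(V))$.

Let $Z$ cover $V$. Since $y(Z)>v$, we have $b(Z)<t_0$, and the last visit
to $v$ before $t_0$ occurs at a time $\tau>b(Z)$. As $Z$ is alive at time
$\sigma$, there are fewer than $k$ faults in $(\tau,\sigma]$. It follows
that
\begin{equation}\label{eq:confined}
 v-N<w_t<v\qquad\text{for }\tau<t<b(V),
\end{equation}
because, by~\eqref{eq:laps}, a visit to $v-N$ would give $r+qr\geq k$ faults
in $(\tau,\sigma]$.

We now move the reference point as far left as possible. If some right-long
stay with a negative origin begins in $(\tau,t_0]$, let $X^*$ be such a
stay with least origin. Otherwise, let $X^*=X$. Put $x^*=y(X^*)$, so
$v-N<x^*\leq0$. Let $t^*$ be the time of the last visit to $x^*$ in
$(\tau,t_0]$. For $y\in(v-N,v)$, let $T(y)$ be the time of the first visit
to $y+qN$ after $b(V)$. Then $T$ is increasing and $\sigma<T(y)<e(V)$. Put
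$e^*=T(x^*)$. The stay $X^*$ is alive at times $t^*$ and $e^*$: if $X^*=X$,
then $t^*=t_0$ and $e^*\leq e$, and otherwise $e^*=e(X^*)$
by~\eqref{eq:confined}.

Let $\mathcal R_1$ consist of the stays in $\mathcal R$ whose pages are
cached at time $t^*$, and let $\mathcal S$ be the set of all stays beginning
in $(\tau,t^*]$. The page of every stay in $\mathcal R$ is requested during
$[\tau,t^*]$, as the walk moves from $v$ to $x^*$. If it is a hole at time
$t^*$, it was evicted by a fault in $(\tau,t^*]$. Hence,
\begin{equation}\label{eq:one}
 |\mathcal R|\leq|\mathcal R_1|+|\mathcal S|.
\end{equation}

Let $\mathcal S_1$ consist of the stays in $\mathcal S$ that are alive at
time $e^*$, and let $\mathcal S_2=\mathcal S\setminus\mathcal S_1$. The
sets $\mathcal R_1$ and $\mathcal S_1$ are disjoint, since $t^*\leq t_0$.
Their members are alive at time $e^*$, have origins at most $v<x^*+N$, and
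have pages that are cached at time $t^*$. Lemma~\ref{lem:budget}, applied
to $X^*$, gives
\begin{equation}\label{eq:two}
 |\mathcal R_1|+|\mathcal S_1|\leq s.
\end{equation}

Finally, let $Y\in\mathcal S_2$ have origin $y$, which is in $(v-N,v)$
by~\eqref{eq:confined}. It is alive at time $\sigma$, being younger than
$Z$. It is not alive at time $T(y)$: if $y\geq x^*$, then $T(y)\geq e^*$,
and if $y<x^*$, then $Y$ is not right-long. So the page of $Y$ is cached at
time $\sigma$ and yet causes a fault in $(\sigma,e(V)]$. These pages are
distinct. The holes at time $\sigma$ cause at least $r$ further faults in
that interval, and there are at least $(q-1)r$ faults in $(b(V),\sigma]$.
Since $V$ is alive at time $e(V)$, we get $qr+|\mathcal S_2|\leq k-1$, that
is, $|\mathcal S_2|\leq s-1$. With \eqref{eq:one} and~\eqref{eq:two}, this
gives $|\mathcal R|\leq2s-1$.
\end{proof}

\begin{lemma}\label{lem:covered}
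If $3s\leq r$, then every right-long stay is covered.
\end{lemma}
\begin{proof}
Otherwise, let $V$ be the oldest right-long stay that is not covered, and
let $v=y(V)$. There are at most $k$ faults in $[b(V),e(V)]$, so at least
$r$ pages cause no fault in this interval.

Consider such a page, and let $u$ be its position in $(v-N,v)$. The first
visit to $u+qN$ after $b(V)$ occurs at a time $T(u)\in(\sigma(V),e(V))$. It
is a hit, so, the cache being initially empty, it belongs to a stay $Y$.
This stay is older than $V$ and alive at time $\sigma(V)$. Since $Y$ does
not cover $V$, we have $y(Y)\leq u$, and \eqref{eq:laps} excludes
$y(Y)\leq u-N$. Thus, $y(Y)=u$ and $Y$ is right-long. By the choice of $V$,
it is covered.

Let $x$ be the least origin of these stays. All of them have origins in
$[x,x+N)$ and are alive at time $T(x)$. Lemma~\ref{lem:three} gives
$r\leq3s-1$, a contradiction.
\end{proof}

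\subsection{The Left Endpoint}
For $3s\leq r$, Lemma~\ref{lem:covered} allows us to apply
Lemma~\ref{lem:three} to all long stays.

\begin{lemma}\label{lem:qone}
If $3s\leq r$ and $q=1$, then $\Min^{C_N}\geq-\frac{3s-1}{N}$.
\end{lemma}
\begin{proof}
A stay has at most one wrap, and if it has one, it is long. By
Lemma~\ref{lem:easy}, it suffices to show that there are at most
$(3s-1)|I|/N$ long stays.

We group the right-long stays greedily. Among those not yet grouped, choose
a leader $X$ with $e(X)$ least, and group it with all remaining $Y$ that
have $d(Y)<e(X)$. For such a $Y$, we have $e(X)\in(d(Y),e(Y)]$. Hence, $Y$
is alive at time $e(X)$, and $y(X)+N\in(y(Y),y(Y)+N]$. By
Lemma~\ref{lem:three}, the group has at most $3s-1$ members.

The intervals $(d(X),e(X)]$ of the leaders are disjoint, and each contains
at least $N$ steps to the right. Left-long stays are charged to steps to
the left in the same way.
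\end{proof}

\begin{lemma}\label{lem:qtwo}
If $3s\leq r$ and $q\geq2$, then $\Min^{C_N}\geq-1+\frac1q$.
\end{lemma}
\begin{proof}
Let $H$ be the number of \LRU hits in $I$. We show that at most $H$ stays
have $q$ wraps. Lemma~\ref{lem:easy} then gives $\LRU(I)\leq q\,\FIFO(I)+H$,
and so
\[
 q\bigl(\LRU(I)-\FIFO(I)\bigr)\leq(q-1)\LRU(I)+H\leq(q-1)|I|.
\]

\emph{Sweeps.} On the lift, \LRU's cache is an interval. Once it is full,
each \LRU fault \emph{shifts} it one step right or left. A \emph{reversal}
is a shift such that the next shift has the opposite direction. Cut $I$
after every reversal, and call the pieces other than the first
\emph{sweeps}.

A \emph{right sweep} follows a left shift, at a position $\mu$ that we call
its \emph{base}. It contains at least one right shift and no left shift.
During the sweep, the walk is never left of $\mu$ and never $k$ or more to
the left of a position visited earlier in the sweep. Its first visits to
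$\mu+1,\ldots,\mu+k-1$ are \LRU hits, which we call \emph{reserved}. Left
sweeps are symmetric.

Each wrap changes the position of its page by $+N$ or $-N$. A stay with $q$
wraps is long if all these changes have the same sign. Otherwise, we call
it \emph{mixed}.

\emph{Mixed stays.} Let $Y$ be mixed. By symmetry, assume that its $j$th
wrap is a change from $x+N$ to $x$, at time $t$, and that the next is from
$x$ to $x+N$. Here, $1\leq j\leq q-1$. Let $t'\geq t$ be the time of the
last visit to $x$ before the latter wrap. The first of these wraps is a
left shift, and the second is a right shift. Let $f$ be the time of the
first reversal from $t$ on. It precedes the second wrap, and $w_f\leq x$,
so $t\leq f\leq t'$. We assign $Y$ to the sweep following $f$.

At least $jr$ faults occur in $(b(Y),f]$, and at least $(q-j)r$ occur after
$f$ while $Y$ is alive. The number of faults in $(b(Y),f]$ therefore lies
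in $[jr,jr+s-1]$. Given $f$, this number determines $Y$. Hence, each sweep
is assigned at most $(q-1)s$ mixed stays.

\emph{Long stays.} The \emph{exit} of a long stay $V$ is the request at
time $d(V)+1$. Distinct stays have distinct exits, since $V$ is the stay of
the page requested at time $d(V)$. If the exit is an \LRU hit that is not
reserved, we charge $V$ to it. Consider any other long stay $V$, say a
right-long one with origin $v$. We claim that its exit lies in a right
sweep whose base $\mu$ satisfies $v\in[\mu,\mu+N)$, and we assign $V$ to
that sweep.

The claim is clear if the exit is reserved, since the exit is a step to the
right. So suppose it is an \LRU fault, and let $Z$ cover $V$. The right end
of \LRU's cache exceeds $v$ at time $b(Z)$ and equals $v$ at time $d(V)$.
Thus, there is a last left shift in $(b(Z),d(V)]$, at some time $f$. It is
a reversal, and the exit lies in the following sweep, with base
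$\mu=w_f\leq v$. We have $d(V)<\sigma(V)$, since otherwise \eqref{eq:laps}
gives $(2q-1)r\geq k$ faults in $(b(V),e(V)]$. If $\mu\leq v-N$, there
would be at least $r$ faults in $(b(Z),f]$ and at least $qr$ in
$(f,\sigma(V)]$, although $Z$ is alive at time $\sigma(V)$. This proves the
claim.

Let $X$ and $Y$ be long stays assigned to the same right sweep, where $X$
has the least origin among all such stays. Then $d(Y)<e(X)$, for otherwise
the walk would move from $y(X)+qN$ back to $y(Y)$, a distance greater than
$N$, within the sweep. Likewise, $d(X)<e(Y)$. At time $e(Y)$, the walk is
at or beyond $y(X)+qN$, so $e(X)\leq e(Y)$. Hence, $Y$ is alive at time
$e(X)$. By Lemma~\ref{lem:three}, the sweep is assigned at most $3s-1$ long
stays.

In total, a sweep is assigned at most $(q+2)s-1$ stays. Since
$k=qr+s\geq(3q+1)s$, they can be charged to distinct reserved hits of that
sweep.
\end{proof}

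\begin{theorem}\label{thm:cycle}
Let $k\geq2$ and $N=k+r>k$. If $N<7k/4$, then
\[
 \I^{C_N}=\left[-1+\frac1{\CEIL{\frac kr-\frac13}},\
 \frac{k-1}{2k-1}\right].
\]
If $N\geq2k$, then $\I^{C_N}=[0,\frac{k-1}{2k-1}]$. If $7k/4\leq N<2k$,
then $\Max^{C_N}=\frac{k-1}{2k-1}$ and, with $s=2k-N$,
\[
 -\frac{3s-1}{N}\leq\Min^{C_N}\leq-\frac{s}{3k-1}.
\]
\end{theorem}
\begin{proof}
The right endpoint is given by (K4). The number
$m=\CEIL{\frac kr-\frac13}$ equals $q+1$ if $3s>r$ and $q$ otherwise, and
$m\geq2$ if and only if $N<7k/4$. In that range,
Lemma~\ref{lem:construct} is matched by Lemma~\ref{lem:easy} if $3s>r$ and
by Lemma~\ref{lem:qtwo} if $3s\leq r$. If $N\geq2k$, then $q=0$, and
Lemma~\ref{lem:easy} applies. In the remaining range, $q=1$ and $3s\leq r$,
and we use Lemmas \ref{lem:turn} and~\ref{lem:qone}.
\end{proof}

\begin{corollary}
On $C_N$, \FIFO has better performance if $k<N<7k/4$, and \LRU has better
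performance if $N\geq7k/4$.
\end{corollary}
\begin{proof}
In the first range, $|\Min^{C_N}|\geq\frac12>\beta$. For $7k/4\leq N<2k$,
we have $|\Min^{C_N}|\leq\frac{r-1}{k+r}\leq\frac{k-2}{2k-1}<\beta$. For
$N\geq2k$, \LRU dominates.
\end{proof}

\section{Star Graphs}
The star $S_N$ has a center and $N-1\geq k$ leaves. Here, the problem
reduces to unrestricted paging with a smaller cache.

\begin{theorem}\label{thm:star}
For $N>k\geq3$,
\[
 \I^{S_N}=\left[-\frac{k^2-2k-1}{2k(k-1)},\
 \frac{k^2-k-1}{2k(2k-3)}\right].
\]
\end{theorem}
\begin{proof}
Immediate repetitions only lengthen a sequence, so assume that $I$
alternates between the center and the leaves. Its subsequence $I'$ of leaf
requests is arbitrary and has length $n'=|I|/2+O(1)$. Let $L$ and $F$ be
the costs of \LRU and \FIFO on $I'$ with cache size $K=k-1$.

\LRU never evicts the center, so $\LRU(I)=L+O(1)$. Just after a request to
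the center, \FIFO holds the center and the last $K$ leaves it has loaded
(or all of them, if there are fewer). Hence, it faults $F$ times on leaves.
The center is evicted by every $k$th leaf fault and reloaded at once.
Therefore,
\[
 \FIFO(I)-\LRU(I)=\tfrac{k+1}{k}F-L+O(1).
\]
By (K2), $F\geq L/K-O(1)$. Since $L\leq n'$,
\[
 \tfrac{k+1}{k}F-L\geq-\tfrac{k^2-2k-1}{k(k-1)}\,n'-O(1).
\]
For the other direction, (K1) and (K2) give $2F-L\leq n'$ and
$F/K-L\leq O(1)$. Adding these with weights $\lambda$ and $1-\lambda$,
where $\lambda=\frac{k^2-k-1}{k(2k-3)}\in[0,1]$, gives
\[
 \tfrac{k+1}{k}F-L\leq\lambda n'+O(1).
\]
Both bounds are attained up to $O(1)$ using $K+1$ leaves. For the first,
let $I'$ be the sequence of Lemma~\ref{lem:construct} for cache size $K$
and $r=1$. For the second, use the sequence in (K4) for cache size $K$.
\end{proof}

\section{General Graphs}
To extend Lemma~\ref{lem:easy} beyond cycles, we need a replacement for the
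optimality of \LRU on paths.

\begin{lemma}\label{lem:tree}
If $I$ is a walk in a tree, then $2\,\LRU(I)\leq|I|+\A(I)+k$ for every
paging algorithm $\A$.
\end{lemma}
\begin{proof}
\LRU's cache is a subtree. We keep a marker in it, initially on the first
request. When the marked vertex $z$ is evicted, the cache consists of the
$k$ vertices requested since the last request to $z$. They lie in one
branch at $z$ and include the neighbor of $z$ in that branch. We move the
marker to this neighbor. Let $D$ be the total number of moves.

Consider the distance from the current vertex to the marker. Every \LRU
fault but the first increases it by one, every \LRU hit decreases it by at
most one, and every move decreases it by one. It starts at zero and ends at
most $k-1$, so $2\,\LRU(I)\leq|I|+D+k$.

It remains to prove that $D\leq\A(I)$. Split the marker's route into paths,
starting a new one whenever a move undoes the previous move. Consider one
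such path $z_0,\ldots,z_d$, completed at time $t'$. Let $t$ be the time the
previous path was completed, or $t=1$ for the first path. At time $t$, the
walk is on the $z_0$ side of the edge $z_0z_1$. At time $t'$, it is on the
$z_d$ side of the edge $z_{d-1}z_d$. So during $[t,t']$, it visits
$z_0,\ldots,z_{d-1}$ and, after its last visit to $z_{d-1}$, another $k$
vertices. Thus, $\A$ faults at least $d$ times in $(t,t']$. These intervals
are disjoint.
\end{proof}

\begin{theorem}\label{thm:girth}
If $G$ has girth at least $k+r$, where $r\geq1$, then
\[
 \Min^G\geq-1+\frac1{\max\{2,\CEIL{k/r}\}}.
\]
If the girth is exactly $k+r<7k/4$ and
$\CEIL{\frac kr-\frac13}=\CEIL{\frac kr}$, then
$\I^G=[-1+1/\CEIL{k/r},\ \beta]$.
\end{theorem}
\begin{proof}
Let $m=\max\{2,\CEIL{k/r}\}$, let $I$ have $W$ wraps, and put
$C=\FIFO(I)+W$. Then $C\leq|I|$, and $C\leq m\,\FIFO(I)$ by
Lemma~\ref{lem:lift}. Applying Lemma~\ref{lem:tree} to the lift gives
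\[
 \LRU(I)-\FIFO(I)\leq\frac{|I|+C+k}{2}-\frac Cm
 \leq\Bigl(1-\frac1m\Bigr)|I|+\frac k2 .
\]
The second statement follows from this, (K1), and Theorem~\ref{thm:cycle}
applied to a shortest cycle of $G$.
\end{proof}

\begin{theorem}\label{thm:extreme}
Let $G$ be a connected graph with $N>k\geq3$ vertices.
\begin{enumerate}
\item $\Min^G=-1+\frac1k$ if and only if $G$ has a cycle of length $k+1$.
In that case, $\I^G=[-1+\frac1k,\beta]$.
\item \LRU dominates \FIFO on $G$ if and only if $G$ is a path, or a cycle
with $N\geq2k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} A cycle of length $k+1$ gives the full interval, as was
observed in~\cite{BGL13}; this is the case $r=1$ of
Theorem~\ref{thm:cycle}. Conversely, suppose $\Min^G=-1+\frac1k$. The two
algorithms have finitely many joint states, so $\Min^G$ is the least mean
weight of a reachable cycle in a finite graph. It is therefore attained by
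an eventually periodic sequence $p_1,p_2,\ldots$. By (K2), in the periodic
part \LRU must fault on every request, and \FIFO must have fault rate
$\frac1k$.

Any $k+1$ consecutive requests are then distinct. So consecutive \FIFO
faults are at most $k$ apart, and hence exactly $k$ apart. If \FIFO faults
at time $t$, its cache at that time is $\{p_t,\ldots,p_{t+k-1}\}$. The
request $p_{t+k+1}$ is a hit, so it is one of $p_t,\ldots,p_{t+k}$. It
differs from the last $k$ of these, so it equals $p_t$. Thus,
$p_t,\ldots,p_{t+k}$ is a cycle.

\emph{Part 2.} \LRU dominates on paths~\cite[Theorem~4]{BGL13}, and cycles
are covered by Theorem~\ref{thm:cycle}. Any other $G$ has a vertex of
degree at least three, and hence a subtree $T$ with $k+1$ vertices and at
least three leaves. We show that $\Min^T<0$.

Let $z$ be a centroid of $T$. Each of the $\Delta$ components of $T-z$ has
at most $\CEIL{k/2}$ vertices. We can therefore list their vertices as
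$x_1,\ldots,x_k$ so that consecutive ones are in different components.
Within each component, we list them by nondecreasing distance from $z$.
Some walk in $T$ makes its first visits in the order $z,x_1,\ldots,x_k$.
As only $k+1$ pages are used, \FIFO's faults follow this cyclic order from
then on.

Return to $z$ and repeat a depth-first tour of $T$, always in the same one
of its two directions. A tour consists of $\Delta$ excursions from $z$, one
into each component. After a fault on $x_i$, the fault on $x_{i+1}$ occurs
in the next excursion into its component. This also holds for $x_k$ and
$x_1$, since the fault on $z$ occurs at the end of the current excursion.
For each of these $k$ transitions, the numbers of excursions needed in the
two directions add up to at least $\Delta$. In one of the directions,
$k+1$ faults therefore take at least $k/2$ tours. So \FIFO averages at most
$2+\frac2k<3$ faults per tour.

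All the other $k$ vertices are requested between two visits to a leaf.
Hence, \LRU faults at least three times in every tour after the first.
\end{proof}

\section{Concluding Remarks}
Under relative interval analysis, the advantage of \FIFO on a cycle
decreases in steps as the cycle grows. It is at least $\frac12$ per request
below length $7k/4$, falls under the advantage of \LRU at that length, and
disappears at length $2k$. The location of the steps depends on which
queues a walk can reach from an empty cache.

The exact left endpoint for $7k/4\leq N<2k$ remains open.
Lemma~\ref{lem:covered} shows that \FIFO can keep gaining in that range
only if the walk keeps turning, so the question is how cheaply a turn can
prepare the next gain. An efficiently computable formula for all graphs is
unlikely: by Theorem~\ref{thm:extreme} with $k=N-1$, deciding whether
$\Min^G=-1+\frac1k$ includes deciding whether $G$ is Hamiltonian.

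\end{document}
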